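\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Ii}{\mathsf{I}}
\allowdisplaybreaks

\begin{document}
\title{Cache-aided Retrieval from Blind Servers with Lost Queries: Order-Optimal Load for Large Libraries, and When the Multicast Gain Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Zhou and Tang showed that $K$ cache-aided users can retrieve linear functions of $N$ files from blind and adversarial servers with the full multicast gain of coded caching. Their scheme needs every query to reach every server. We prove that this gain cannot in general survive the loss of queries.

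Let any $I$ servers be blind, and let each user decode with zero error from any $J$ servers that heard it, $A$ of which may be adversarial. Put $L=J-I-2A$ and $\gamma=1+I/L$. Suppose that the queries of up to $E$ users may be lost at some servers, and that the servers cannot compare what they received. As $N\to\infty$ with a fixed cache fraction $\mu$, the optimal load per server lies between $1/4$ and $4$ times
\[
\frac{1-\mu}{L}\min\Big\{K,\ E+\frac1\mu,\ \frac{\gamma}{\mu}\Big\}.
\]
For $E=K-1$, this limit is exactly the unicast load $K(1-\mu)/L$ if $\lfloor\gamma\rfloor\ge (K+1)/2$, and is strictly smaller if $\gamma<(K+1)/2$. These lower bounds allow nonlinear codes and unlimited server storage, and rest on the copy lemma. The upper bounds come from two constructions based on Placement Delivery Arrays (PDAs). Both keep signal security and demand privacy, and both tolerate users who send different queries to different servers.
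\end{abstract}

\section{Introduction}

In the coded caching scheme of Maddah-Ali and Niesen (MAN) \cite{MAN}, one transmission serves many users, each of which removes the unwanted terms with its cache. If every user stores a fraction $\mu$ of the library, the load stays below $(1-\mu)/\mu$ for any number $K$ of users, whereas unicast needs $K(1-\mu)$. For large libraries the MAN load is optimal within a factor of $2$ \cite{YMA}. The scheme has been generalized to Placement Delivery Arrays (PDAs) \cite{PDA}, to linear function retrieval \cite{LFR}, and to secure and private delivery \cite{STC,YT1}. Recent single-server converses under security or privacy constraints include \cite{FLK1,FLK2}.

Yan and Tuninetti \cite{YT2} carried secure and private retrieval over to MDS-coded servers. Yan, Zhou and Tang \cite{YZT} then made the servers blind and adversarial: any $I$ of them learn nothing about the files, and any $J$ of them suffice for decoding even if $A$ lie. For large libraries their load per server is the MAN load divided by $L=J-I-2A$. The multicast gain is thus unaffected by $I$, and no cache has to hold the noise that hides the library. The reason is that all servers apply the same linear map to their shares, so that the noise disappears on interpolation.

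This requires all servers to hold the same queries. The model of \cite{YZT} lets links fail on the way from servers to users, but not in the other direction, and it trusts the users to be consistent. We ask whether the performance in \cite{YZT} can be kept without these assumptions.

If the servers are not blind, it can. Mital, G\"und\"uz and Ling \cite{MGL} let each server run MAN delivery on its own coded library for the users connected to it, and the users re-encode their cached packets to cancel interference. Re-encoding a secret share, however, needs the noise, and caching the noise multiplies the memory by $\gamma=1+I/L$. One might hope to avoid this cost with another secret sharing scheme, more storage or coded caches. We show that this hope fails. Other related fault models are offline users known to a single server \cite{MT} and unreliable links in multi-server secure aggregation \cite{LLDW}. We know of no earlier converse that measures the cost of disagreement among blind caching servers. Table~\ref{tab:works} compares the closest models.

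\begin{table}[h]
\centering
\caption{Cache-Aided Systems with Several Servers}\label{tab:works}
\begin{tabular}{|l|c|c|c|c|}\hline
 &\cite{MGL}&\cite{YT2}&\cite{YZT}&This work\\\hline
Signal security and demand privacy&no&yes&yes&yes\\\hline
Blind and adversarial servers&no&no&yes&yes\\\hline
Servers may act on different sets of requests&yes&no&no&yes\\\hline
\end{tabular}
\end{table}

We consider one round of zero-error delivery, with no communication among servers and at most $E$ faulty users. Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound for all schemes and every library size $N$ (Theorem~\ref{thm:lb}). It uses only blindness and decodability under lost queries.
\item We derive two schemes from any PDA (Theorem~\ref{thm:pda}). One caches the noise. The other caches no noise and adds $E/L$ to the load. For $N\to\infty$, memory-sharing among these schemes and full caching is optimal within a factor of $6$ for all parameters, and within $2$ if $E=K-1$ and $L$ divides $I$ (Theorem~\ref{thm:order}).
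\item For $N\to\infty$ and $E=K-1$, we locate the point at which coded multicast stops helping (Theorem~\ref{thm:exact}). If $K$ is odd or $L$ divides $I$, unicast is optimal if and only if $\gamma\ge(K+1)/2$.
\end{enumerate}
Our converse follows the user-by-user chain of \cite{YMA,WBW}. That chain conditions on the earlier users' caches, so it stops after about $1/\mu$ users. We condition instead on copies of those caches, resampled from the contents of a subset of the servers. Such a copy reveals much less, and the chain runs for about $\lfloor\gamma\rfloor/\mu$ users. The resampling step is the copy lemma of Zhang and Yeung \cite{ZY,DFZ}, which has been used to bound share sizes in secret sharing \cite{GR}.

Section~\ref{sec:model} gives the model, Section~\ref{sec:toy} an example, and Section~\ref{sec:main} the results. The proofs are in Sections~\ref{sec:scheme}--\ref{sec:opt}, and Section~\ref{sec:concl} concludes.

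\paragraph*{Notations}
We write $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$ and $X_{\mc S}=(X_i)_{i\in\mc S}$. For $\sd b\in\mathbb F_q^N$ we put $W_{\sd b}=\sum_n b_nW_n$, and likewise for packets and polynomials. Entropy $\Hh$ and mutual information $\Ii$ are measured in files. We use Han's inequality \cite{Han} in this form: the average of $\Hh(X_{\mc S}|Y)$ over all $\mc S$ of size $i$ is concave in $i$.

\section{System Model}\label{sec:model}

There are $H$ servers, $K$ users, and $N$ independent files $W_1,\ldots,W_N$, uniform on $\mathbb F_q^B$. Let $0\le A\le I$, $I+2A<J\le H$ and $E\in[0:K-1]$. Define
\[
L=J-I-2A,\qquad D=I+L,\qquad \gamma=D/L,\qquad g=\lfloor\gamma\rfloor .
\]

\paragraph*{Placement Phase}
As in \cite{YZT}, a trusted client draws a random variable $U$, and user $k$ draws $P_k$. The files, $U$, the $P_k$ and the demands are mutually independent. Server $h$ stores a function $Z_h$ of $(W_{[N]},U)$, of at most $TB$ symbols. User $k$ caches a function $C_k$ of $(W_{[N]},U,P_k)$, of at most $MB$ symbols.

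\paragraph*{Delivery Phase}
User $k$ wants $W_{\sd d_k}$ for some $\sd d_k\in\mathbb F_q^N$. Its query $Q_{k,h}$ to server $h$ is a function of $(\sd d_k,P_k)$. The server receives $\widehat Q_{k,h}$, which is a word of the query alphabet or the erasure symbol $\bot$. Server $h$ \emph{hears} user $k$ if $\widehat Q_{k,h}=Q_{k,h}$. A user is \emph{faulty} if some server does not hear it, and at most $E$ users are faulty. Server $h$ computes a signal $X_h$ of at most $RB$ symbols from $(Z_h,\widehat Q_{[K],h})$. An unknown set of at most $A$ servers may replace their signals arbitrarily.

Under \emph{omission faults}, $\widehat Q_{k,h}\in\{Q_{k,h},\bot\}$. Under \emph{arbitrary faults}, the entries of a faulty user are unrestricted. Our schemes tolerate arbitrary faults and our lower bounds use only omissions, so the theorems hold for both.

A scheme must meet the following constraints.
\begin{enumerate}
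\item \emph{Server Security:} $\Ii(W_{[N]};Z_{\mc I})=0$ whenever $|\mc I|=I$.
\item \emph{Robust Recovery:} The contents of any $J$ servers yield $W_{[N]}$ without error, even if $A$ unknown ones are altered.
\item \emph{Robust Decoding:} User $k$ obtains $W_{\sd d_k}$ without error from $(C_k,P_k,\sd d_k)$ and the signals received from any $J$ servers that hear it.
\item \emph{Signal Security:} $\Ii(W_{[N]};X_{[H]},Z_{\mc A})=0$ for every fixed array $\widehat Q$ and every $|\mc A|\le A$.
\item \emph{Demand Privacy:} $\Ii(\sd d_{[K]\setminus\mc S};C_{\mc S},\sd d_{\mc S},Q_{[K],[H]},Z_{[H]}\,|\,W_{[N]})=0$ for every $\mc S\subseteq[K]$.
\end{enumerate}
For $E=0$ this is the setting of \cite{YZT}, with its requirements stated operationally.

\begin{definition}
A triple $(M,T,R)$ is achievable if, for each $\epsilon>0$, some file length $B$ admits a scheme with sizes at most $M+\epsilon$, $T+\epsilon$ and $R+\epsilon$. We write $R^*(M)$ for the infimum of $R$ over achievable triples with memory $M$ and any $T$.
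\end{definition}

The adversarial servers are handled by the usual minimum distance argument. Fix $k$, $\sd d_k$, $P_k$ and a set $\mc J$ of $J$ servers. A \emph{state} is a possible value of all the other variables and of $\widehat Q$ in which every server of $\mc J$ hears user $k$.

\begin{lemma}\label{lem:dist}
User $k$ can decode from $\mc J$ if and only if, for every $\mc D\subseteq\mc J$ of size $D$, any two states with the same $(C_k,X_{\mc D})$ have the same $W_{\sd d_k}$. Likewise, Robust Recovery holds if and only if the contents of any $D$ servers determine $W_{[N]}$.
\end{lemma}
\begin{IEEEproof}
Suppose two states, each with its own adversarial set, give the same cache and received signals. At least $J-2A=D$ servers are honest in both, so the condition is sufficient.

Conversely, let two states agree on $(C_k,X_{\mc D})$. Split $\mc J\setminus\mc D$ into two sets of size $A$. In the first state, let the first set send its signals from the second state. In the second state, let the second set send its signals from the first. The user sees the same data in both cases, so the two values of $W_{\sd d_k}$ must agree. The proof for recovery is identical.
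\end{IEEEproof}

\section{PDAs and a Toy Example}\label{sec:toy}

\subsection{Placement Delivery Array}
\begin{definition}[\cite{PDA}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $[a_{j,k}]$ over $\{*\}\cup[S]$ with three properties. Each column has $Z$ stars. Each element of $[S]$ occurs. If two distinct entries satisfy $a_{j,k}=a_{j',k'}\in[S]$, then $a_{j,k'}=a_{j',k}=*$.
\end{definition}
For $t\in[0:K]$, the MAN scheme gives a PDA with $Z/F=t/K$ and $S/F=r_t:=(K-t)/(t+1)$ \cite{PDA}. Let $r(x)$, $x\in[0,1]$, be the convex piecewise linear function through the points $(t/K,r_t)$.

\subsection{A Toy Example}
Take $K=H=J=2$, $I=1$ and $A=0$, so that $L=1$ and $\gamma=2$. We omit the security and privacy keys. Split each file into halves, and let user $k$ cache $W_{[N],k}$, so that $M=N/2$. Server $1$ stores uniform noise $\Delta_n$ and server $2$ stores $W_n+\Delta_n$. If the users ask for $W_a$ and $W_b$, the servers send
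\[
X_1=\Delta_{a,2}+\Delta_{b,1},\qquad X_2=W_{a,2}+W_{b,1}+\Delta_{a,2}+\Delta_{b,1}.
\]
Both users decode from $X_2-X_1$, and $R=1/2$.

Now suppose server $2$ misses the query of user $2$ and sends $W_{a,2}+\Delta_{a,2}$. Both links of user $1$ work, yet it obtains only $W_{a,2}-\Delta_{b,1}$, which is useless. Caching $\Delta_{[N],1}$ as well would raise the memory to $N$. Serving the users separately would raise the load to $1$. Theorem~\ref{thm:lb} shows that, for large $N$, nothing does much better: every scheme with $M=N/2$ and $E=1$ has $R\ge N/(N+4)$.

\section{Main Results}\label{sec:main}

\subsection{PDA Based Schemes}
\begin{theorem}\label{thm:pda}
Given a $(K,F,Z,S)$ PDA, put $z=Z/F$. The following two pairs are achievable under arbitrary faults, with $T=N/L+R$ and subpacketization $LF$:
\begin{align}
\text{noise caching:}\quad&M=\gamma Nz+\frac HL(1-z),&&R=\frac{S}{LF};\label{eq:a}\\
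\text{query parities:}\quad&M=Nz+\frac HL(1-z+Ez),&&R=\frac{S}{LF}+\frac EL.\label{eq:b}
\end{align}
\end{theorem}
For $E=0$, the scheme of \cite{YZT} has $M=Nz+1-z$ and $R=S/(LF)$. Up to memory that does not grow with $N$, the pair \eqref{eq:a} pays for the faults in memory alone, and \eqref{eq:b} pays in load alone.

\subsection{Lower Bounds}
For a positive integer $s$ and a real $u\ge1$, let
\[
c(s,u)=\max\Big\{s,\ \frac{s(s+1)}{2u}\Big\}.
\]
\begin{theorem}\label{thm:lb}
Every triple achievable under omission faults satisfies
\begin{equation}\label{eq:lb}
R\ \ge\ \frac1L\cdot\frac{sN-c(s,u)M}{N+s^2}
\end{equation}
for $u=g$ and all $s\in[E+1]$, and also for $u=1$ and all $s\in[K]$.
\end{theorem}
The case $u=1$ involves no faults. It is a multi-server form of the bound $s-\frac{s(s+1)}{2}\frac MN$, proved in \cite{YMA} for large $N$. The new case is $u=g$, in which the quadratic term responsible for the multicast gain is divided by $g$.

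The next theorem gives two variants. The first replaces $g$ by $\gamma$ when the storage is close to its minimum $N/L$. The second needs only a few servers to miss queries.

\begin{theorem}\label{thm:var}
Let $s\in[E+1]$, and consider omission faults.
\begin{enumerate}
\item[a)] If $I\ge L$ or $(s-1)I\ge2L$, every achievable triple satisfies
\begin{equation}\label{eq:storage}
LR\ge s-c(s,\gamma)\,\frac{M+DR+D(T-N/L)}{N}.
\end{equation}
\item[b)] Even if the omissions are confined to an unknown set of at most $L$ servers, every achievable triple satisfies
\begin{equation}\label{eq:few}
LR\Big(1+\binom s2\frac mN\Big)\ge s\Big(1-\frac MN\Big)-\frac{sM}{gm},\qquad\forall\,m\in[N].
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Optimality for Large Libraries}
Fix $\mu\in(0,1)$ and all parameters except $N$. Let $\rho$ be any limit point of $LR^*(\mu N)$ as $N\to\infty$. Let $\bar\rho(\cdot)$ be the lower convex envelope of the points
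\[
(1,0),\qquad(\gamma t/K,\ r_t),\qquad(t/K,\ r_t+E),\qquad t\in[0:K].
\]

\begin{theorem}\label{thm:order}
We have $\bar\rho(\mu)/6\le\rho\le\bar\rho(\mu)$. The factor $6$ improves to $4$ if $L$ divides $I$, and to $2$ if also $E=K-1$. For all parameters,
\begin{equation}\label{eq:phi}
\frac\Phi4\le\rho\le4\Phi,\qquad\Phi=(1-\mu)\min\Big\{K,\ E+\frac1\mu,\ \frac\gamma\mu\Big\}.
\end{equation}
Finally, if $E\ge1$, $g\ge(E+2)/2$ and $\mu\ge1/(1+\sqrt E)$, then
\begin{equation}\label{eq:E}
(E+1)(1-\mu)\le\rho\le(1+\sqrt E)^2(1-\mu).
\end{equation}
\end{theorem}
The ratio of the two sides of \eqref{eq:E} tends to $1$ as $E$ grows. In that regime each faulty user costs one unicast.

\begin{theorem}\label{thm:exact}
Let $E=K-1$.
\begin{enumerate}
\item[a)] If $g\ge(K+1)/2$, then $\rho=K(1-\mu)$.
\item[b)] If $\gamma<(K+1)/2$, then $\rho<K(1-\mu)$. If moreover $L$ divides $I$ and $\mu\le\gamma/K$, then
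\[
\rho=K-\frac{K(K+1)}{2\gamma}\,\mu .
\]
\item[c)] Suppose $I\ge L$ or $(K-1)I\ge2L$. Replace $\rho$ by the least value of $\liminf LR$ over sequences of achievable triples with $M=\mu N$ and $T=N/L+o(N)$. Then a) holds with $\gamma$ in place of $g$, and b) holds without the divisibility condition.
\end{enumerate}
\end{theorem}
Parts a) and b) decide whether unicast is optimal in all cases except $K$ even with $(K+1)/2\le\gamma<K/2+1$.

\begin{remark}[How few faults suffice]\label{rem:few}
Put $M=\mu N$ and $m=\lceil N/(s\sqrt g)\rceil$ in \eqref{eq:few}. Any limit point $\rho'$ of $LR$ then satisfies $\rho'(1+s/\sqrt g)\ge s(1-\mu)-\mu s^2/\sqrt g$, and hence
\[
\rho'\ge s(1-\mu)-s^2/\sqrt g .
\]
So for $E=K-1$, omissions at $L$ servers already remove the gain as $g\to\infty$. When $L=1$, one server is enough.

The number $L$ cannot be lowered. Suppose at most $L'<L$ servers miss queries. Let each of them announce an erasure, and run the scheme of \cite{YZT} with $J-L'$ in place of $J$. Its load tends to $r(\mu)/(L-L')$, which is bounded independently of $K$ and $I$.
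\end{remark}

\begin{remark}[Link failures in both directions]
In our proofs a faulty user is missed by at most $D$ servers, and by at most $L$ in Theorem~\ref{thm:var}b). If $H\ge J+D$, or $H\ge J+L$ respectively, the bounds therefore hold even when every user is promised $J$ links that work in both directions.
\end{remark}

\subsection{Numerical Results}
Table~\ref{tab:num} evaluates the bounds for $K=10$, $E=9$ and $\mu=1/2$. The fault-free load does not depend on $\gamma$. With lost queries, the bounds rise with $\gamma$ until they reach the unicast value $5$.
\begin{table}[h]
\centering
\caption{Limits of $LR$ as $N\to\infty$}\label{tab:num}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$\gamma$&1&2&3&4&5&$\ge6$\\\hline
Scheme of \cite{YZT}, no faults&0.83&0.83&0.83&0.83&0.83&0.83\\\hline
Lower bound \eqref{eq:lb}&0.50&1.50&2.50&3.50&4.50&5.00\\\hline
Achievable $\bar\rho(1/2)$&0.83&2.21&3.21&3.75&4.50&5.00\\\hline
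\end{tabular}
\end{table}

\section{PDA Based Schemes with Faulty Users}\label{sec:scheme}
This section proves Theorem~\ref{thm:pda}. The file storage is that of \cite{YZT}, and the superposed keys are those of \cite{YT1}. Noise caching applies the per-server delivery of \cite{MGL} to secret shares. We may assume $q>\max\{H,K\}$. Otherwise, group the symbols into elements of an extension field, which preserves $\mathbb F_q$-linear combinations.

\subsection{The Two Schemes}
\paragraph*{Server Storage Design}
Cut $W_n$ into packets $W_{n,l,j}$, for $l\in[L]$ and $j\in[F]$. Draw independent uniform packets $\Delta_{n,i,j}$, $i\in[I]$, and set
\[
\widetilde W_{n,j}(x)=\sum_{l=1}^LW_{n,l,j}x^{l-1}+\sum_{i=1}^I\Delta_{n,i,j}x^{L+i-1}.
\]
Fix distinct nonzero elements $\alpha_1,\ldots,\alpha_H$, and distinct nonzero elements $\xi_1,\ldots,\xi_K$. Server $h$ stores all $\widetilde W_{n,j}(\alpha_h)$, and keys $V_{h,\sigma}$ for $\sigma\in[S]$. With query parities it also stores keys $V'_{h,j,e}$ for $j\in[F]$ and $e\in[E]$. All keys are independent uniform packets. Unlike in \cite{YZT}, they are independent across servers, because the signals need no longer form a codeword.

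\paragraph*{Placement Phase}
User $k$ draws $\sd p_k$ uniformly from $\mathbb F_q^N$ and caches it. For each row $j$ with $a_{j,k}\ne*$, it caches
\begin{equation}\label{eq:key}
V_{h,a_{j,k}}+\widetilde W_{\sd p_k,j}(\alpha_h),\qquad h\in[H].
\end{equation}
For each row $j$ with $a_{j,k}=*$, it caches $W_{[N],[L],j}$. For such a row it also caches $\Delta_{[N],[I],j}$ under noise caching, or $V'_{[H],j,[E]}$ under query parities.

\paragraph*{Delivery Phase}
User $k$ sends $\sd q_k=\sd p_k+\sd d_k$ to every server. Let $\hat{\sd q}_{v,h}$ be what server $h$ receives from user $v$, with $\bot$ read as the zero vector. Put
\[
G_{v,j,h}=\widetilde W_{\hat{\sd q}_{v,h},j}(\alpha_h).
\]
Server $h$ sends the vectors $\hat{\sd q}_{[K],h}$ and the packets
\begin{equation}\label{eq:multi}
V_{h,\sigma}+\sum_{(j,v):\,a_{j,v}=\sigma}G_{v,j,h},\qquad\sigma\in[S].
\end{equation}
With query parities it also sends
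\begin{equation}\label{eq:parity}
V'_{h,j,e}+\sum_{v=1}^K\xi_v^{\,e-1}G_{v,j,h},\qquad j\in[F],\ e\in[E].
\end{equation}

\subsection{Verification of the Constraints}
\paragraph*{Server Security and Robust Recovery}
For any $I$ servers the matrix $(\alpha_h^{L+i-1})_{h,i}$ is invertible, so their shares are uniform whatever the files are \cite{Shamir}. The keys are independent of the files and the shares. Any $D$ evaluations determine $\widetilde W_{n,j}$, so Lemma~\ref{lem:dist} gives recovery.

\paragraph*{Robust Decoding}
By Lemma~\ref{lem:dist}, it suffices to decode from the correct signals of a set $\mc D$ of $D$ servers that hear user $k$. Rows with $a_{j,k}=*$ are cached. Let $a_{j,k}=\sigma\ne*$. Subtracting \eqref{eq:key} from \eqref{eq:multi} gives, for each $h\in\mc D$,
\begin{equation}\label{eq:resid}
\widetilde W_{\sd d_k,j}(\alpha_h)+\sum_{(j',v)\ne(j,k):\,a_{j',v}=\sigma}G_{v,j',h}.
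\end{equation}
By the PDA property, every row $j'$ in this sum has $a_{j',k}=*$. Let $\Lambda$ be the linear map that interpolates values at $(\alpha_h)_{h\in\mc D}$ by a polynomial of degree less than $D$ and returns its $L$ lowest coefficients.

Under noise caching, the user knows every $\widetilde W_{n,j'}$, and it has received $\hat{\sd q}_{v,h}$. It computes each $G_{v,j',h}$, removes it from \eqref{eq:resid}, and applies $\Lambda$ to obtain $W_{\sd d_k,[L],j}$.

Under query parities, define $\widehat W_{v,j'}=\Lambda((G_{v,j',h})_{h\in\mc D})$. Applying $\Lambda$ to \eqref{eq:resid} gives $W_{\sd d_k,[L],j}+\sum\widehat W_{v,j'}$. It remains to find $\widehat W_{v,j'}$ for all $v$ when $a_{j',k}=*$. From the echoed queries, the user finds the set $\mc F$ of users $v$ for which $\hat{\sd q}_{v,h}$ is not constant on $\mc D$. All of them are faulty, so $|\mc F|\le E$.

If $v\notin\mc F$ has the common query $\hat{\sd q}_v$, then $\widehat W_{v,j'}=W_{\hat{\sd q}_v,[L],j'}$, which the user computes from its cache. The user now removes the cached keys from \eqref{eq:parity}, applies $\Lambda$, and subtracts these known terms. This leaves
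\[
\sum_{v\in\mc F}\xi_v^{\,e-1}\widehat W_{v,j'},\qquad e\in[E].
\]
This Vandermonde system has full column rank, so it determines the remaining terms.

\paragraph*{Signal Security}
Fix $\widehat Q$. The signals $X_{\mc A}$ are functions of $Z_{\mc A}$, which is independent of the files since $A\le I$. Every packet sent by any other server is padded with its own key. These keys are jointly uniform and independent of $(W_{[N]},\Delta,Z_{\mc A})$, so those packets add no information.

\paragraph*{Demand Privacy}
The vectors $\sd p_{[K]\setminus\mc S}$ enter $(W_{[N]},C_{\mc S},\sd d_{\mc S},\sd q_{[K]},Z_{[H]})$ only through $\sd q_{[K]\setminus\mc S}$. There they act as one-time pads on $\sd d_{[K]\setminus\mc S}$, so the whole tuple is independent of $\sd d_{[K]\setminus\mc S}$.

\subsection{Performance}
A packet has $B/(LF)$ symbols, and the vectors in $\mathbb F_q^N$ are negligible as $B\to\infty$. Under noise caching, a user holds $ZND+(F-Z)H$ packets and a server sends $S$. Under query parities, a user holds $Z(NL+HE)+(F-Z)H$ packets and a server sends $S+EF$. In both schemes a server stores $NF$ shares and one key for each packet it sends. This proves Theorem~\ref{thm:pda}.

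\section{Lower Bounds on the Communication Load}\label{sec:lb}
All the bounds are continuous in $(M,T,R)$, so it suffices to treat a single scheme. Decoding has zero error, so we may fix the values of $P_{[K]}$. This does not change the law of $(W_{[N]},Z_{[H]})$.

Call users $1,\ldots,s$ the \emph{test users}, where $s\le E+1$. All other users ask for $W_1$ and are heard everywhere, and the servers outside $[D]$ hear everyone. For $h\in[D]$, define two kinds of signals, both functions of $Z_h$:
\begin{itemize}
\item $X_h(\sd n)$, for $\sd n\in[N]^s$, is sent when server $h$ hears each test user $k$ ask for $W_{n_k}$;
\item $X_h^{k,n}$ is sent when it hears user $k$ ask for $W_n$ and receives $\bot$ from the other test users.
\end{itemize}
A server does not know what the others have heard, and a mixture of the two kinds needs at most $s-1\le E$ faulty users. Lemma~\ref{lem:dist} therefore gives
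\begin{equation}\label{eq:mix}
\Hh\big(W_{n_k}\,\big|\,C_k,X_{\mc S}(\sd n),X^{k,n_k}_{[D]\setminus\mc S}\big)=0,\qquad\forall\,\mc S\subseteq[D].
\end{equation}
Put $Y_{k,n}=(C_k,X^{k,n}_{[D]})$. By \eqref{eq:mix} with $\mc S=\emptyset$, it determines $W_n$.

Let $f(i)$ be the average of $\Hh(Y_{k,n}|Z_{\mc S})$ over $k\in[s]$, $n\in[N]$ and all $\mc S\subseteq[D]$ of size $i$. Then $f$ is nonincreasing, and
\begin{equation}\label{eq:f}
0\le f(i)\le M+(D-i)R .
\end{equation}

\begin{lemma}\label{lem:window}
For $s\le E+1$ and every $i\in[0:I]$,
\begin{equation}\label{eq:window}
NLR\ge sN-sf(I)-\binom s2\big(f(i)-f(i+L)\big).
\end{equation}
For $i=I$, \eqref{eq:window} holds for every $s\le K$, provided $X_h^{k,n}$ is redefined as the fault-free signal when user $k$ asks for $W_n$ and all other users ask for $W_1$.
\end{lemma}
\begin{IEEEproof}
Choose disjoint sets $\mc B,\mc L\subseteq[D]$ of sizes $i$ and $L$. Put $\mc I=[D]\setminus\mc L$, so that $\mc B\subseteq\mc I$ and $|\mc I|=I$. Fix $\sd n$. For each $k$, use fresh randomness to draw $Y'_k$ from the conditional law of $Y_{k,n_k}$ given $Z_{\mc B\cup\mc L}$. Given $Z_{\mc B\cup\mc L}$, these copies are independent of each other and of all the original variables. Then
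\begin{align}
LR&\ge\sum_{k=1}^s\Ii\big(X_{\mc L}(\sd n);Y'_k\,\big|\,Y'_{[k-1]},Z_{\mc B}\big)\notag\\
&=\sum_{k=1}^s\Ii\big(X_{\mc L}(\sd n);Y_{k,n_k}\,\big|\,Y'_{[k-1]},Z_{\mc B}\big)\label{eq:w1}\\
&\ge\sum_{k=1}^s\Ii\big(X_{\mc L}(\sd n);W_{n_k}\,\big|\,C_k,X^{k,n_k}_{\mc I},Y'_{[k-1]},Z_{\mc B}\big)\label{eq:w2}\\
&=\sum_{k=1}^s\Hh\big(W_{n_k}\,\big|\,C_k,X^{k,n_k}_{\mc I},Y'_{[k-1]},Z_{\mc B}\big)\label{eq:w3}\\
&\ge\sum_{k=1}^s\Hh\big(W_{n_k}\,\big|\,C_k,Z_{\mc I},Y'_{[k-1]}\big),\label{eq:w4}
\end{align}
where
\begin{itemize}
\item \eqref{eq:w1} holds because $X_{\mc L}(\sd n)$ is a function of $Z_{\mc L}$, and replacing $Y'_k$ by $Y_{k,n_k}$ preserves the law of $(Z_{\mc B\cup\mc L},Y'_{[k-1]},Y'_k)$;
\item \eqref{eq:w2} holds because $Y_{k,n_k}$ determines $(C_k,X_{\mc I}^{k,n_k},W_{n_k})$;
\item \eqref{eq:w3} follows from \eqref{eq:mix} with $\mc S=\mc L$;
\item \eqref{eq:w4} holds because $Z_{\mc I}$ determines $(X^{k,n_k}_{\mc I},Z_{\mc B})$.
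\end{itemize}

The law of $(W_{[N]},C_k,Z_{\mc I},Y'_{[k-1]})$ does not depend on $n_k$, since the signals in $Y_{j,n_j}$ for $j<k$ do not depend on it. Hence the average over $n_k$ of the $k$-th term of \eqref{eq:w4} is at least $1/N$ times
\[
\Hh\big(W_{[N]}\,\big|\,C_k,Z_{\mc I},Y'_{[k-1]}\big)\ge N-\Hh(C_k|Z_{\mc I})-\Ii\big(W_{[N]};Y'_{[k-1]}\,\big|\,Z_{\mc I}\big).
\]
Here Server Security gave $\Hh(W_{[N]}|Z_{\mc I})=N$. By the conditional independence of the copies,
\begin{align*}
\Ii\big(W_{[N]};Y'_{[k-1]}\,\big|\,Z_{\mc I}\big)
&\le\Hh\big(Y'_{[k-1]}\,\big|\,Z_{\mc B}\big)-\Hh\big(Y'_{[k-1]}\,\big|\,W_{[N]},Z_{[D]}\big)\\
&\le\sum_{j<k}\big(\Hh(Y_{j,n_j}|Z_{\mc B})-\Hh(Y_{j,n_j}|Z_{\mc B\cup\mc L})\big).
\end{align*}
Now average over $\sd n$, over $(\mc B,\mc L)$, and over the $s!$ orders in which the test users can be taken. The average of $\Hh(C_k|Z_{\mc I})$ is at most $f(I)$. Each of the $\binom s2$ differences averages to $f(i)-f(i+L)$. This proves \eqref{eq:window}.

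For the last claim, the redefined $Y_{k,n}$ still determines $W_n$ and depends on no other demand, and \eqref{eq:f} still holds. Since $\mc B=\mc I$, the signals $X_{\mc I}(\sd n)$ are functions of $Z_{\mc B}$. So \eqref{eq:w3} follows from fault-free decoding, and the other steps are unchanged.
\end{IEEEproof}

We also use the following inequality. If $0\le a\le b$ and $u\ge1$, then
\begin{equation}\label{eq:ab}
sb+\binom s2a=s(b-a)+\frac{s(s+1)}{2u}\,ua\le c(s,u)\big(b+(u-1)a\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lb}}
Let $v=\min\{u,s\}$. Then $c(s,v)=c(s,u)$, since both equal $s$ when $u\ge s$. Also $v\,c(s,v)\le s^2$.

Put $b=f(I)$, and let $a$ be the least value of $f(i)-f(i+L)$ over
\[
i\in\{I,\ I-L,\ \ldots,\ I-(v-1)L\}.
\]
These indices are nonnegative because $vL\le D$. If $u=1$, only $i=I$ occurs, so every $s\le K$ is allowed.

The index $i=I$ shows that $a\le b$. Adding the other $v-1$ differences to $b$ and using \eqref{eq:f} gives
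\[
b+(v-1)a\le f(D-vL)\le M+vLR .
\]
By Lemma~\ref{lem:window} and \eqref{eq:ab},
\[
NLR\ge sN-c(s,v)(M+vLR)\ge sN-c(s,u)M-s^2LR,
\]
which is \eqref{eq:lb}.

\subsection{Proof of Theorem~\ref{thm:var}a)}
Let $\eta(i)$ and $\eta'(i)$ be the averages of $\Hh(Z_{\mc S})$ and $\Hh(Z_{\mc S}|Y_{k,n})$, taken as for $f(i)$. Both are concave and vanish at $0$, and $f(0)-f(i)=\eta(i)-\eta'(i)$.

Server Security and Lemma~\ref{lem:dist} give $\eta(D)-\eta(I)\ge N$. By concavity,
\[
T\ge\frac{\eta(i)}{i}\ge\frac{\eta(D)}D\ge\frac{\eta(D)-\eta(I)}{L}\ge\frac NL,\qquad i\in[D].
\]
Put $\tau=T-N/L\ge0$ and $\psi(i)=iT-\eta'(i)$. Then $\psi$ is convex, $\psi(0)=0$, and
\[
f(0)-f(i)\le\psi(i)\le f(0)-f(i)+i\tau .
\]
With $M'=M+DR+D\tau$, it follows from \eqref{eq:f} that $\psi(D)\le M'$ and $f(I)\le M'-\psi(I)$. Lemma~\ref{lem:window} with $i=0$ now gives
\[
NLR\ge sN-\Psi,\qquad\Psi=s\big(M'-\psi(I)\big)+\binom s2\psi(L).
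\]
It remains to show that $\Psi\le c(s,\gamma)M'$.
\begin{enumerate}
\item Suppose $I\ge L$. Put $a=\psi(L)\ge0$ and $b=M'-\psi(I)$. Convexity gives $b\ge\psi(D)-\psi(I)\ge a$ and $\psi(I)\ge(I/L)a$. Thus $b+(\gamma-1)a\le M'$, and \eqref{eq:ab} applies.
\item Suppose $I<L$ and $(s-1)I\ge2L$. Since $L=\frac IL\cdot I+\frac{L-I}L\cdot D$, convexity gives $\psi(L)\le\frac IL\psi(I)+\frac{L-I}LM'$. After this substitution, the coefficient of $\psi(I)$ in $\Psi$ is $\binom s2\frac IL-s\ge0$. Convexity also gives $\psi(I)\le IM'/D$. Therefore
\[
\Psi\le\Big(s\,\frac LD+\binom s2\Big(\frac{I^2}{LD}+\frac{L-I}{L}\Big)\Big)M'=\frac{s(s+1)}{2\gamma}M'.
\]
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:var}b)}
Now \eqref{eq:mix} is available only for $|\mc S|\ge I$. Partition $[D]$ into blocks $\mc L_1,\ldots,\mc L_g$ of size $L$ and a remainder $\mc L_0$. Put $\mc B_j=\mc L_0\cup\cdots\cup\mc L_{j-1}$ and $\mc I_j=[D]\setminus\mc L_j$.

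Choose sets $\mc N_1,\ldots,\mc N_s\subseteq[N]$ of size $m$. Take demand vectors $\sd n^1,\ldots,\sd n^m$ whose $k$-th coordinates run through $\mc N_k$, and put
\[
Y=\big(C_{[s]},X_{[D]}(\sd n^1),\ldots,X_{[D]}(\sd n^m)\big).
\]
By the chain rule,
\begin{equation}\label{eq:cut}
\sum_{j=1}^g\Ii(Y;Z_{\mc L_j}|Z_{\mc B_j})\le\Hh(Y|Z_{\mc L_0})\le sM+mgLR .
\end{equation}

Fix $j$, and let $O_k=(X^{k,n}_{\mc L_j})_{n\in\mc N_k}$. This is a function of $Z_{\mc L_j}$ with entropy at most $mLR$. The variable $Y$ determines $W_{\mc N_k}$. By \eqref{eq:mix}, so do $O_k$, $C_k$ and the signals of $\mc I_j$ contained in $Y$, taken together. Arguing as in \eqref{eq:w2}--\eqref{eq:w4},
\[
\Ii(Y;Z_{\mc L_j}|Z_{\mc B_j})\ge\sum_{k=1}^s\Ii(Y;O_k|O_{[k-1]},Z_{\mc B_j})\ge\sum_{k=1}^s\Hh(W_{\mc N_k}|C_k,Z_{\mc I_j},O_{[k-1]}).
\]
Average over independent uniform choices of the sets $\mc N_k$. The conditioning in the $k$-th term does not involve $\mc N_k$. By Han's inequality and Server Security, that term averages to at least $\frac mN\big(N-M-(k-1)mLR\big)$. Substituting in \eqref{eq:cut} and dividing by $mg$ gives \eqref{eq:few}.

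\section{Optimality of the MAN-PDA Based Schemes}\label{sec:opt}
Apply Theorem~\ref{thm:pda} to the MAN-PDAs. Add the triple $(N,N/L,0)$, in which the users cache everything and the servers hold only shares. As $N\to\infty$, the pairs $(M/N,LR)$ converge to the points that define $\bar\rho$. Running independent schemes on parts of the files preserves all five constraints, and $\bar\rho$ is continuous. Hence
\begin{equation}\label{eq:ach}
\rho\le\bar\rho(\mu),\qquad\text{and $\bar\rho(\mu)$ is approached with }T=N/L+O(1).
\end{equation}

By definition, $\bar\rho(x)\le\min\{r(x/\gamma),\,r(x)+E\}$. We also need the standard estimate
\begin{equation}\label{eq:r}
r(x)\le\frac{1-x}{x}\big(1-(1-x)^K\big)\le\min\Big\{K,\frac1x-1\Big\}.
\end{equation}
It is Jensen's inequality, because the middle term is the mean of $r_t$ when $t$ is binomial with parameters $(K,x)$.

Put $\nu=\min\{\mu,1/2\}$ and $\theta=(1-\mu)/(1-\nu)$.

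\begin{lemma}\label{lem:calc}
For positive integers $n$ and $u$,
\[
\max_{s\in[n]}\big(s-c(s,u)\mu\big)\ge\frac\theta2\min\Big\{n,\frac u\nu-1\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
If $\mu>1/2$, take $s=\min\{n,2u-1\}$. Then $c(s,u)=s$, and $s(1-\mu)=\theta s/2$.

If $\mu\le1/2$, then $\theta=1$. Put $y=u/\mu\ge2$, so that
\[
s-c(s,u)\mu\ge\min\Big\{\frac s2,\ s-\frac{s(s+1)}{2y}\Big\}.
\]
If $n<\lfloor y\rfloor$, take $s=n$. Then $s+1\le y$, and both terms are at least $n/2$. Otherwise take $s=\lfloor y\rfloor$. The first term is at least $(y-1)/2$. So is the second, which equals $\frac{y-1}2+\frac{(y-s)(s+1-y)}{2y}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:order}}
Let $m_1=\min\{K,1/\nu-1\}$ and $m_2=\min\{E+1,g/\nu-1\}$. Letting $N\to\infty$ in Theorem~\ref{thm:lb} and applying Lemma~\ref{lem:calc} gives
\begin{equation}\label{eq:low}
\rho\ge\frac\theta2\max\{m_1,m_2\}.
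\end{equation}
Since $\bar\rho$ is convex and $\bar\rho(1)=0$, \eqref{eq:r} gives
\begin{equation}\label{eq:up}
\bar\rho(\mu)\le\theta\bar\rho(\nu)\le\theta\min\Big\{K,\ m_1+E,\ \frac\gamma\nu-1\Big\}.
\end{equation}
There are two cases.
\begin{enumerate}
\item If $m_2=E+1$, then $\bar\rho(\mu)\le\theta(m_1+m_2)\le4\rho$. If also $E=K-1$, then $\bar\rho(\mu)\le\theta K\le2\rho$.
\item If $m_2=g/\nu-1$, use $\gamma\le2g$ and $g/\nu\ge2$ to get $\gamma/\nu-1\le3m_2$. Thus $\bar\rho(\mu)\le6\rho$. If $L$ divides $I$, then $\gamma=g$ and $\bar\rho(\mu)\le2\rho$.
\end{enumerate}
This proves the factors $6$, $4$ and $2$.

For \eqref{eq:phi}, note that $\theta\le2(1-\mu)$ and $1/\nu\le2/\mu$, so \eqref{eq:up} gives $\rho\le4\Phi$. In the other direction, $\theta\ge1-\mu$, and $\theta(u/\nu-1)\ge(1-\mu)u/\mu$ for $u\ge1$. By \eqref{eq:low} and $g+1>\gamma$,
\[
\rho\ge\frac\theta4(m_1+m_2)\ge\frac{1-\mu}4\Big(\min\Big\{K,\frac1\mu\Big\}+\min\Big\{E+1,\frac g\mu\Big\}\Big)\ge\frac\Phi4 .
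\]

The lower bound in \eqref{eq:E} is Theorem~\ref{thm:lb} with $s=E+1$, for which $c(s,g)=s$. For the upper bound, put $x=1/(1+\sqrt E)\le\mu$. Convexity and \eqref{eq:r} give
\[
\bar\rho(\mu)\le\frac{1-\mu}{1-x}\Big(\frac1x-1+E\Big)=(1+\sqrt E)^2(1-\mu).
\]

\subsection{Proof of Theorem~\ref{thm:exact}}
Theorem~\ref{thm:lb} with $s=K$ gives $\rho\ge K-c(K,g)\mu$. The chord from $(0,K)$ to $(1,0)$ gives $\bar\rho(\mu)\le K(1-\mu)$. If $g\ge(K+1)/2$, then $c(K,g)=K$, which proves a).

If $\gamma<(K+1)/2$, then $\gamma/K<1$, and the point $(\gamma/K,(K-1)/2)$ lies strictly below that chord. By convexity, so does $\bar\rho$ on all of $(0,1)$. The segment from $(0,K)$ to this point has slope $-K(K+1)/(2\gamma)=-c(K,\gamma)$. It coincides with the lower bound when $\gamma=g$, which proves b).

For c), it suffices to consider sequences along which $R$ is bounded. Then \eqref{eq:storage} with $s=K$ gives $\liminf LR\ge K-c(K,\gamma)\mu$. The upper bounds above remain valid, by the storage statement in \eqref{eq:ach}.

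\section{Conclusion}\label{sec:concl}
For large libraries, blindness alone does not reduce the multicast gain of coded caching, and neither do lost queries alone. Together they do. With one round of zero-error delivery and no communication among servers, the load is of order $\frac{1-\mu}{L}\min\{K,E+1/\mu,\gamma/\mu\}$, and unicast is exactly optimal when $E=K-1$ and $\lfloor\gamma\rfloor\ge(K+1)/2$. If the servers can first agree on the queries, the scheme of \cite{YZT} applies again, so our bounds also measure the value of that agreement.

Three questions remain open. The bound \eqref{eq:lb} weakens when $N$ is small compared with $s^2$. The factors in Theorem~\ref{thm:order} are not closed. For unrestricted storage, we do not know whether $g$ can be replaced by $\gamma$.

\end{document}
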